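# For Every Near-Isometric Underdetermined System, ℓ¹ Minimization Approximates the Sparsest Near-Solution as Closely as Any Tractable Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\Phi$ be an $n$ by $m$ matrix, and call $\alpha$ a *near-solution* of $y\approx\Phi\alpha$ if $\|y-\Phi\alpha\|_2\le\epsilon$. Donoho proved that for most $\Phi$, $\ell^1$ minimization comes within $C\epsilon$ of the sparsest near-solution, provided the latter is sparse enough. Exhaustive search has $C=0$. We ask how small $C$ can be in polynomial time.

Take *any* sequence of matrices with unit-norm columns, with $An\le m\le n^{O(1)}$ for some $A>1$, whose submatrices of $n^{1-o(1)}$ columns have bounded condition number. We prove that every $C<1$ is NP-hard to achieve on that sequence, under randomized reductions. If the output must respect the sparsity budget, every $C<\sqrt2$ is NP-hard. When the condition number tends to 1, $\ell^1$ minimization attains every $C>1$, and its truncation attains every $C>\sqrt2$, so both thresholds are exact. We also show that the least number of nonzeros is NP-hard to approximate within $n^{1-\delta}$, for every $\delta>0$.

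These results apply to most matrices with $m\sim An$, and also to most square matrices. For most underdetermined matrices there is a second, much stronger barrier. If the sparsest near-solution may have $\rho n$ nonzeros with $\rho>1/2$, it is NP-hard even to come within $2^n\epsilon$ of it.

**Key Words and Phrases.** Sparse Approximation. Best Subset Selection. Hardness of Approximation. Restricted Isometries. Norms of Random Submatrices.

## 1 Introduction

An inexact linear system with fewer equations than unknowns has many near-solutions. The one usually wanted is a minimizer $\alpha_{0,\epsilon}$ of

$$(P_{0,\epsilon})\qquad \min\|\alpha\|_0\ \text{ subject to }\ \|y-\Phi\alpha\|_2\le\epsilon .$$

Donoho [8] showed that for most $\Phi$ with $m\sim An$, replacing $\|\alpha\|_0$ by $\|\alpha\|_1$ gives a vector within $C\epsilon$ of $\alpha_{0,\epsilon}$, as long as $\alpha_{0,\epsilon}$ has at most $\rho(A)n$ nonzeros.

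Thus the convex problem loses nothing when $\epsilon=0$, and loses something when $\epsilon>0$. Is this loss a defect of the $\ell^1$ norm, or must every tractable method suffer it? The vector $\alpha_{0,\epsilon}$ can be computed from the data, so no statistical lower bound can answer the question. We show that the loss is forced by computation, find its exact size for near-isometric matrices, and show that no choice among such matrices avoids it.

### 1.1 Background

Upper bounds of the form $C\epsilon$ were proved for incoherent matrices by Donoho, Elad and Temlyakov [9], for most matrices in [8], and for restricted isometries by Candès, Romberg and Tao [4].

On the other side, Natarajan [18] and Davis, Mallat and Avellaneda [7] proved that $(P_{0,\epsilon})$ is NP-hard. Foster, Karloff and Thaler [11] proved hardness with large slack in both sparsity and residual. Zhang, Wainwright and Jordan [23] obtained a gap in prediction error, and Çivril [6] studied the role of coherence. Recently Lin, Mirrokni and Woodruff [17] gave a lower bound in terms of the restricted condition number. In all these results the reduction builds the matrix, so they do not apply to a matrix chosen in advance.

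For Gaussian matrices, Gamarnik and Zadik [12] found barriers to local search, and Gupte, Vafa and Vaikuntanathan [13] gave reductions from lattice problems. These concern regimes outside the guarantee of [8].

### 1.2 This Paper

Call $\Phi$ *normalized* if its columns obey $|\,\|\phi_i\|_2^2-1|\le1/n$. Call it *$(K,r)$-conditioned* if

$$K^{-1}\|\alpha\|_2^2\le\|\Phi\alpha\|_2^2\le K\|\alpha\|_2^2\qquad\text{whenever }\|\alpha\|_0\le r .$$

Given $y$, $\epsilon>0$ and $k$, let

$$\mathcal N=\{\alpha:\ \|\alpha\|_0\le k,\ \|y-\Phi\alpha\|_2\le\epsilon\}.$$

We consider three tasks. Each has input $(y,\epsilon,k)$, with the promise that $\mathcal N$ is nonempty.

- $(Q_C)$: Output a vector within distance $C\epsilon$ of some member of $\mathcal N$.
- $(Q^0_C)$: Do the same with an output having at most $k$ nonzeros.
- $(R_\delta)$: Output $\alpha$ with $\|\alpha\|_0\le k+n^{1-\delta}$ and $\|y-\Phi\alpha\|_2\le(1+n^{-\delta})\epsilon$.

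Any method that comes within $C\epsilon$ of a sparsest near-solution solves $(Q_C)$.

Our main result, Theorem 3.1, concerns every normalized, $(K,n^{1-o(1)})$-conditioned sequence of matrices with $An\le m\le n^{O(1)}$ and $A>1$. It says that *$(Q_C)$ is NP-hard for $C<1$, $(Q^0_C)$ is NP-hard for $C<\sqrt2$, and $(R_\delta)$ is NP-hard for $\delta>0$.* Theorem 3.2 shows that $\ell^1$ minimization attains the two constants as $K\to1$. Theorem 4.1 treats the random matrices of [8], including the square case and the barrier at $n/2$ nonzeros.

Since the matrix is given, the whole hard instance must be placed in $y$. We force a set $T$ of columns into every sparse near-solution by giving them large coefficients. Regression on $T$ then slightly alters the inner products among the other columns. By choosing $T$ at random with a small bias, we make this alteration encode any desired graph.

The use of auxiliary variables to induce second-order couplings is borrowed from the mediator gadgets of Hamiltonian complexity [19]. Our error estimates follow Rudelson and Vershynin's treatment of random submatrices [20]. The passage from approximate minimizers to satisfying assignments adapts Selman's argument on selective sets [22]. See also [10] on approximating NP witnesses.

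Section 2 gives the reduction under a condition on $\Phi^T\Phi$. Section 3 shows that the condition is automatic for underdetermined systems. Section 4 treats random matrices.

All inputs are rational, with $n^{O(1)}$ bits. We call a task *NP-hard on $(\Phi_n)$* if, for some $c>0$ and all large $n$, a randomized polynomial-time algorithm given $\Phi_n$ and a solver for the task on $\Phi_n$ can decide 3SAT instances of size $n^c$. Polynomial-size circuits for such a task, even ones designed for $\Phi_n$ with unlimited preprocessing, would give $\mathrm{NP}\subseteq\mathrm{P/poly}$.

### 1.3 Potential Applications

For algorithm design, our results say that nonconvex penalties, greedy methods and stronger relaxations cannot improve the worst-case constant of $\ell^1$ minimization on near-isometric systems in polynomial time.

For measurement design, they say that well-conditioned sensing with a nearly optimal number of equations is incompatible with efficient exact subset selection. This covers Gaussian and sign matrices [1], subsampled Hadamard matrices [21], and any future construction of similar quality.

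The hardness is in the worst case over $y$, and the constants are exact only in the near-isometric limit. We do not prove that the number of nonzeros is hard to approximate within a constant factor.

## 2 The Case of Diffuse Matrices

Put $G=\Phi^T\Phi$. We write $G_{XY}$ for a submatrix, $v_X$ for the vector $v$ with its entries outside $X$ set to zero, and $D_v$ for the diagonal matrix with diagonal $v$. For a matrix $R$, the symbols $\|R\|$, $\|R\|_F$ and $\|R\|_{\max}$ denote the operator norm, the Frobenius norm and the largest absolute entry.

Throughout, $B$ is a sufficiently large absolute integer constant. Given an integer $\Lambda\ge B$, put $\tau=\Lambda^{-B}$.

**Definition 2.1** *The matrix $\Phi$ is $\Lambda$-diffuse on a set $V$ of $M$ columns if $\log m\le\Lambda$, every $|G_{ii}-1|\le\tau^{11}$, and:*

- (D1) $\|\Phi\alpha\|_2^2\ge\|\alpha\|_2^2/\Lambda$ *whenever* $\|\alpha\|_0\le M/\Lambda$;
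- (D2) $\|\Phi\alpha\|_2^2\le\Lambda\|\alpha\|_2^2$ *whenever* $\|\alpha\|_0\le M$;
- (D3) *the entries of $G_{VV}$ of absolute value at most $\tau^{11}$ have sum of squares at least $M/\Lambda$.*

Conditions (D1) and (D2) refer to all $m$ columns.

**Theorem 2.1** *Let $\Phi$ be $\Lambda$-diffuse on $V$. Let $\Gamma$ be a graph on $s\le\Lambda$ vertices with no independent set of more than $w$ vertices, where $1\le w\le s$. From these data a randomized polynomial-time algorithm produces $\beta\in\mathbf R^m$, $\epsilon>0$, an integer $k$, and disjoint sets of columns $U_1,\dots,U_s$, with the following properties.*

*Put $y=\Phi\beta$. Let $U_{\rm good}$ be the union of the $U_a$ over the vertices $a$ that lie in an independent set of size $w$. With probability at least $1-\Lambda^{-2}$, we have $k\le M/\Lambda$, $\epsilon^2\le M$, and:*

*(a) If $\Gamma$ has an independent set of size $w$, then $\mathcal N$ is nonempty.*

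*(b) If it has none, then every $\alpha\in\mathbf R^m$ obeys*
$$\|y-\Phi\alpha\|_2^2+\|\alpha\|_0\ge\epsilon^2+k+\tau^{21}M .$$

*(c) For every $\alpha\in\mathcal N$, the vector $\beta-\alpha$ has norm at most $2\epsilon$, and its part outside $U_{\rm good}$ has norm at most $\epsilon/\Lambda$.*

*(d) Every $\alpha$ with $\|\alpha\|_0\le k$ obeys $\|\beta-\alpha\|_2\ge(1-1/\Lambda)\epsilon$.*

### 2.1 Proof Outline

We give the construction, state four events, and derive the theorem from them. The later subsections show that the events are likely.

Write $X\lesssim Y$ if $X\le\Lambda^cY$ for an absolute constant $c$ *not depending on $B$*. Write $O^*(Y)$ for a quantity whose absolute value is $\lesssim Y$. Only finitely many exponents $c$ occur. We choose $B$ last, so large that a factor $\tau^{1/4}$ outweighs them all.

Conditions (D2) and (D3) give

$$\|G_{XY}\|\le\Lambda\quad(|X|,|Y|\le M),\qquad\qquad M\ge\tau^{-22}/\Lambda. \tag{2.1}$$

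In particular, any $M$ entries of a row of $G$ have sum of squares at most $\Lambda^2$. Let $H$ be the adjacency matrix of $\Gamma$, and set

$$p=\tau^2,\qquad q=\tau^{18},\qquad N=qM,\qquad \kappa=2p\Lambda^{-8}.$$

**Step 1: two pools of columns.** Give the pair $\{i,j\}\subset V$ weight $G_{ij}^2$ if $|G_{ij}|\le\tau^{11}$, and weight zero otherwise. By (D3), a greedy bipartition cuts weight at least $M/(4\Lambda)$. Keep only the cut edges, and repeatedly delete vertices of weighted degree below $1/(8\Lambda)$. Weight at least $M/(8\Lambda)$ survives, between two sets $V_1$ and $V_2$.

For $i\in V_1$ and $t\in V_2$ put

$$F_{it}=G_{it}1\{|G_{it}|\le\tau^{11}\},\qquad \omega_t=\sum_iF_{it}^2,\qquad d_i=\sum_t\omega_tF_{it}^2,\qquad E_0=q\sum_t\omega_t^2 .$$

Each of $\omega_t$, $d_i$, $|V_1|/M$, $|V_2|/M$ and $E_0/N$ is both $\lesssim1$ and $\gtrsim1$.

**Step 2: labels.** Independently for each $i\in V_1$, choose a random sign $\sigma_i$. Give $i$ each label $a\in\{1,\dots,s\}$ with probability $q$, and leave it unlabelled with probability $1-sq$. Let $a(i)$ be the label of $i$, let $U_a$ be the set of indices with label $a$, and let $U=\bigcup_aU_a$. Put

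$$g_t(a)=\sum_{i\in U_a}\sigma_iF_{it},\qquad h_t=q^{-1}\sum_{a,b}H_{ab}\,g_t(a)g_t(b).$$

**Step 3: forced columns.** Let $\pi_t$ be $p-\kappa h_t/2$, clipped to $[0,2p]$. Put each $t\in V_2$ into $T$ independently with probability $\pi_t$, and let $\xi_t=1\{t\in T\}$. For $i\in V_1$ set $e_i=\sum_{t\in T}G_{it}^2$.

**Step 4: the data.** Say that a column $j\in\{1,\dots,m\}$ is *linked* to $i\in V_1$ if

$$G_{ij}^2+\sum_{t\in V_2}G_{it}^2G_{jt}^2>\tau^6. \tag{2.2}$$

Every $i\in V_1$ is linked to itself. Call $i\in U$ *crowded* if some column is linked both to $i$ and to another element of $U$. Let $U^*$ consist of the uncrowded $i\in U$ with $e_i\le\tau$. Thus every column is linked to at most one element of $U^*$.

For $i\in U^*$ choose a rational $b_i>0$ with

$$|\,b_i^2(1-e_i)-(1-\kappa d_i)\,|\le\tau^3 ,$$

so that $b_i=1+O^*(\tau)$. Set $\beta_i=\sigma_ib_i$ on $U^*$, $\beta_t=M$ on $T$, and $\beta=0$ elsewhere. Finally put

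$$j_0=w\min_a|U_a\cap U^*|,\qquad k=\|\beta\|_0-j_0,$$

and choose a rational $\epsilon$ with

$$\tau^{5/2}N\le\epsilon^2-(j_0-\kappa wE_0)\le2\tau^{5/2}N. \tag{2.3}$$

This is possible on the events below. Otherwise the output is immaterial.

**The events.** Let $\mathcal X$ be the set of vectors supported in $U$ with entries in $[-2,2]$. For $x\in\mathcal X$ put $u(x)=(Gx)_T$. For $i,j\in U$ put

$$W_{ij}=q^{-1}H_{a(i)a(j)}\sum_tF_{it}^2F_{jt}^2 .$$

If $R$ has rows indexed by $\{1,\dots,m\}$ and columns indexed by $V_1$, let $R^\flat$ be $R$ with its entries at linked pairs set to zero. We apply this in particular to the columns of $G$ indexed by $V_1$.

**$\Omega^1$.** For all $a$ and $t$,
$$|U_a|=(1\pm\tau)q|V_1|,\qquad \sum_{i\in U_a}F_{it}^2=(1\pm\tau)q\omega_t,\qquad |h_t|\le\Lambda^8.$$
Also $|T|\lesssim\tau^2M$, $\ \sum_{i\in U}e_i\lesssim\tau^2N$, and $|U\setminus U^*|\lesssim\tau N$.

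**$\Omega^2$.** For all $x\in\mathcal X$,
$$\|u(x)\|_2^2=\sum_ie_ix_i^2-\kappa\sum_{i,j}W_{ij}\sigma_i\sigma_jx_ix_j+O^*(\tau^3N).$$

**$\Omega^3$.** For all $x\in\mathcal X$, $\ \|((G-I)u(x))_T\|_2\lesssim\tau^2\sqrt N$.

**$\Omega^4$.** For all $x\in\mathcal X$ and all sets $O$ of at most $4sN$ columns, $\|(G^\flat x)_O\|_2\lesssim\tau^3\sqrt N$. If no element of $O$ is linked to the support of $x$, then also $\|(Gu(x))_O\|_2\lesssim\tau^2\sqrt N$.

Lemmas 2.3–2.5 show that these hold together with probability at least $1-\Lambda^{-2}$. Assume that they do. Then

$$|U|\le2sN,\qquad 2\|\beta\|_0\le M/\Lambda,\qquad N\lesssim j_0\lesssim N,\qquad \epsilon^2=(1+O^*(\tau^2))j_0 .$$

This gives the stated bounds on $k$ and $\epsilon$. It also gives (d), since a vector with at most $k$ nonzeros misses at least $j_0$ nonzero entries of $\beta$, each of size at least $1-O^*(\tau)$.

**The cost of deleting columns.** For $J\subset U$ define

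$$\mathcal E(J)=wE_0-\sum_{i\in J}d_i+\sum_{i,j\in J}W_{ij}.$$

By $\Omega^1$ we have $\sum_jW_{ij}\le2sd_i\lesssim1$. Hence $\Omega^2$ gives

$$\|u(x)\|_2^2\lesssim\tau^2N\qquad(x\in\mathcal X). \tag{2.4}$$

For $J\subset U^*$ put $x=\beta_J$, $u=u(x)$ and $z_J=x-u$. Subtracting $z_J$ from $\beta$ deletes the columns in $J$ and approximately refits those in $T$. Since $u^TGx=\|u\|_2^2$,

$$\|\Phi z_J\|_2^2=x^TGx-\|u\|_2^2+u^T(G-I)u .$$

The last term is $O^*(\tau^3N)$ by $\Omega^3$ and (2.4). Distinct elements of $U^*$ are unlinked, so $\Omega^4$ gives

$$x^TGx=\sum_iG_{ii}x_i^2+x^TG^\flat x=\|x\|_2^2+O^*(\tau^3N).$$

Inserting $\Omega^2$ and the definition of $b_i$, we obtain

$$\|\Phi z_J\|_2^2=|J|-\kappa wE_0+\kappa\,\mathcal E(J)+O^*(\tau^3N). \tag{2.5}$$

**The meaning of $\mathcal E$.** Put

$$\mu_t(a)=\frac1{q\omega_t}\sum_{i\in J\cap U_a}F_{it}^2,\qquad P(\mu)=w-\sum_a\mu(a)+\sum_{a,b}H_{ab}\mu(a)\mu(b).$$

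Direct substitution gives

$$\mathcal E(J)=q\sum_t\omega_t^2P(\mu_t). \tag{2.6}$$

So each $t\in V_2$ carries its own copy of the graph problem. We never need different copies to agree, and this is why no expansion or randomness of $\Phi$ is required.

If a vertex set $X$ spans $e$ edges, then $|X|-e\le w$, and so $P(1_X)=w-|X|+2e\ge e$. Thus $P(1_X)$ is a nonnegative integer, which vanishes exactly for independent sets of size $w$.

The polynomial $P$ is multilinear. For $\mu\in[0,1]^s$, it therefore equals the mean of $P(1_X)$ when each $a$ is put in $X$ independently with probability $\mu(a)$. It follows that $P(\mu)\ge0$, and that $P(\mu)\ge\mu(a)$ if $a$ lies in no independent set of size $w$. If there is no such set at all, then $P(\mu)\ge1$.

By $\Omega^1$, each $\mu_t$ lies in $[0,1+\tau]^s$. Hence (2.6) gives

$$\mathcal E(J)\ge s^{-1}\sum_{i\in J\setminus U_{\rm good}}d_i-O^*(\tau N), \tag{2.7}$$

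and, if $\Gamma$ has no independent set of size $w$,

$$\mathcal E(J)\ge E_0-O^*(\tau N). \tag{2.8}$$

**Proof of (a).** Let $X$ be independent of size $w$, and let $J_X=\bigcup_{a\in X}U_a$. By (2.6) and $\Omega^1$, $\mathcal E(J_X)=O^*(\tau N)$. Choose $J\subset J_X\cap U^*$ with $|J|=j_0$. This removes $O^*(\tau N)$ elements, each changing $\mathcal E$ by $O^*(1)$, so $\mathcal E(J)=O^*(\tau N)$. By (2.3) and (2.5), $\beta-z_J\in\mathcal N$.

**Arbitrary competitors.** Suppose that

$$\|\alpha\|_0\le\|\beta\|_0,\qquad\|y-\Phi\alpha\|_2^2\le M. \tag{2.9}$$

By (D1), $\|\beta-\alpha\|_2^2\le\Lambda M<M^2$. So the support of $\alpha$ contains $T$. Let $O$ be the rest of the support. Let $J$ consist of those elements of $U^*$ to which no element of $O$ is linked. Each element of $O$ excludes at most one element of $U^*$, so $|O|\ge|U^*|-|J|$. Equivalently,

$$\|\alpha\|_0-k\ge j_0-|J|. \tag{2.10}$$

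Put $O'=O\cup(U^*\setminus J)$. Then $|O'|\le4sN$, and no element of $O'$ is linked to $J$. Since $\alpha$ vanishes on $J$, we can write $\beta-\alpha=z_J+v$ with $v$ supported in $T\cup O'$.

With $x=\beta_J$ and $u=u(x)$, the vector $Gz_J$ equals $-(G-I)u$ on $T$ and $G^\flat x-Gu$ on $O'$. By $\Omega^3$ and $\Omega^4$, its norm on $T\cup O'$ is $\lesssim\tau^2\sqrt N$. Applying (D1) to $v$,

$$\|y-\Phi\alpha\|_2^2=\|\Phi z_J\|_2^2+2\langle Gz_J,v\rangle+\|\Phi v\|_2^2\ge\|\Phi z_J\|_2^2+\frac{\|v\|_2^2}{2\Lambda}-O^*(\tau^4N).$$

Together with (2.3) and (2.5), this gives

$$\|y-\Phi\alpha\|_2^2-\epsilon^2\ge|J|-j_0+\kappa\,\mathcal E(J)+\frac{\|v\|_2^2}{2\Lambda}-O^*(\tau^{5/2}N). \tag{2.11}$$

**Proof of (b).** Note that $\tau^{21}M=\tau^3N$. Since $\kappa E_0\gtrsim\tau^2N$, (2.3) gives $\epsilon^2+k+\tau^3N\le\|\beta\|_0$. So a vector violating (b) satisfies (2.9). Adding (2.10) and (2.11) then gives $\kappa\mathcal E(J)\lesssim\tau^{5/2}N$, which contradicts (2.8).

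**Proof of (c).** A vector $\alpha\in\mathcal N$ satisfies (2.9), and (2.10) gives $|J|\ge j_0$. Now (2.7) and (2.11) yield

$$|J|-j_0\lesssim\tau^{5/2}N,\qquad\|v\|_2^2\lesssim\tau^{5/2}N,\qquad|J\setminus U_{\rm good}|\lesssim\tau^{1/2}N .$$

By (2.4), $\beta-\alpha$ is within $O^*(\tau^{1/4}\epsilon)$ of $\beta_{J\cap U_{\rm good}}$. The latter has norm at most $(1+O^*(\tau))\epsilon$. This proves (c). QED

### 2.2 Random Restrictions

We need bounds that hold uniformly over the random cube $\mathcal X$. The next lemma follows the proof of Theorem 1.5 of [20].

Let $r_0=\lfloor4sN\rfloor$. Let $\|v\|_{(r_0)}$ be the Euclidean norm of the $r_0$ largest entries of $v$ in absolute value. Let $\|R\|_{(r_0)}$ be the largest operator norm of a submatrix of $R$ with $r_0$ rows. For a matrix indexed by $V_1\times V_1$, put

$$[R]=\max_{x,x'\in\mathcal X}\Big|\sum_{i\ne j}x_iR_{ij}x'_j\Big| .$$

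**Lemma 2.1** *Let $R$ be a fixed matrix with at most $m$ rows and with columns indexed by $V_1$. Then*

$$\mathbb E\max_{x\in\mathcal X}\|Rx\|_2\lesssim q\sqrt M\,\|R\|+\sqrt q\,\|R\|_F, \tag{2.12}$$

$$\mathbb E\max_{x\in\mathcal X}\|Rx\|_{(r_0)}\lesssim\sqrt N\big(\sqrt q\,\|R\|_{(r_0)}+\|R\|_{\max}\big). \tag{2.13}$$

*If the rows are also indexed by $V_1$, then*

$$\mathbb E[R]\lesssim N\big(q\|R\|+\sqrt{q/M}\,\|R\|_F\big)\lesssim\tau^9N\|R\|. \tag{2.14}$$

**Proof.** Let $\delta_i=1\{i\in U\}$, let $R_i$ be the columns of $R$, and let $\varepsilon_i$ be fresh independent signs. For any seminorm,

$$\max_{x\in\mathcal X}\|Rx\|=2\sup_f\sum_i\delta_i|f(R_i)|,$$

where $f$ ranges over the dual unit ball. Center the $\delta_i$ and symmetrize. The contraction inequality [16, Theorem 4.12] gives

$$\mathbb E\sup_f\Big|\sum_i\varepsilon_i\delta_i|f(R_i)|\Big|\le2\,\mathbb E\sup_f\Big|\sum_i\varepsilon_i\delta_if(R_i)\Big| .$$

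Therefore

$$\mathbb E\max_{x\in\mathcal X}\|Rx\|\lesssim q\max_{\|x\|_\infty\le1}\|Rx\|+\mathbb E\Big\|\sum_i\varepsilon_i\delta_iR_i\Big\|. \tag{2.15}$$

For the Euclidean norm, a second moment computation gives (2.12). For (2.13), bound the last norm in (2.15) by $\sqrt{r_0}$ times the largest coordinate. Then use Bernstein's inequality and $\log m\le\Lambda$.

For (2.14), the off-diagonal part of $R$ is four times the average of $R_{I_1I_2}$ over all partitions $V_1=I_1\cup I_2$. This is the decoupling device of [3]. So we may assume that $R$ is supported on $I_1\times I_2$.

Condition on $U\cap I_1$, and apply (2.15) to the seminorm $\sum_{i\in U\cap I_1}|v_i|$. The first term is at most $q\sqrt M\max_{x\in\mathcal X}\|R^Tx\|_2$, whose mean is bounded by (2.12). The second is at most $\sqrt{sq}$ times the sum of the norms of the rows of $R$ indexed by $U\cap I_1$. Its mean is at most $(sq)^{3/2}\sqrt M\|R\|_F$. These give the first inequality in (2.14), and $\|R\|_F\le\sqrt M\|R\|$ gives the second. QED

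The set $T$ depends on the labels. The next lemma removes this dependence from its fluctuations. Let $\zeta_t$, $t\in V_2$, be independent of each other and of the labels and signs. Each equals $1$ or $-1$ with probability $p$ apiece, and is zero otherwise.

**Lemma 2.2** *Conditionally on the labels and signs, for any vectors $v_t$ and any seminorm,*

$$\mathbb E\Big\|\sum_t(\xi_t-\pi_t)v_t\Big\|\le2\,\mathbb E\Big\|\sum_t\zeta_tv_t\Big\| .$$

**Proof.** Symmetrization bounds the left side by $2\mathbb E\|\sum\varepsilon_t\xi_tv_t\|$. Since $\pi_t\le2p$, we can couple $\xi_t\le\xi_t'$, where the $\xi'_t$ are independent Bernoulli variables of mean $2p$. Replacing $\xi_t$ by $\xi'_t$ adds conditionally centered terms, which cannot decrease the mean of a seminorm. QED

**Lemma 2.3** *Each column is linked to $O^*(\tau^{-6})$ indices in $V_1$, and each index in $V_1$ has $O^*(\tau^{-6})$ columns linked to it. The event $\Omega^1$ fails with probability $O(\Lambda^{-3})$.*

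**Proof.** Sum the left side of (2.2) over at most $M$ values of either index. By (2.1) the sum is at most $2\Lambda^4$. Since $2\Lambda^4\tau^{-6}<M$, the first assertion follows.

The summands $F_{it}^2$ are at most $\tau^{22}$, while $q\omega_t\gtrsim\tau^{18}$ and $q|V_1|\gtrsim\tau^{-4}$. By Chernoff's inequality, each of the two-sided estimates in $\Omega^1$ fails with probability at most $2e^{-1/\tau}$.

The sum $g_t(a)$ has variance at most $q\Lambda^2$, and its summands are bounded by $\sqrt q$. Bernstein's inequality gives $|g_t(a)|\le\Lambda^3\sqrt q$ except with probability $2e^{-\Lambda^3/3}$. There are at most $\Lambda e^\Lambda$ pairs $(a,t)$, so a union bound applies to all these estimates. The bounds on $g_t(a)$ imply $|h_t|\le\Lambda^8$.

Since $\pi_t\le2p$, we have $\mathbb E|T|\le2pM$ and $\mathbb E\sum_{i\in U}e_i\lesssim pN$. The expected number of crowded indices is $\lesssim Mq^2\tau^{-12}=\tau^6N$. Apply Markov's inequality to these three quantities. Finally, at most $\tau^{-1}\sum_{i\in U}e_i$ indices in $U$ have $e_i>\tau$. QED

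### 2.3 The Induced Interaction

**Lemma 2.4** *The probability that $\Omega^1$ holds and $\Omega^2$ fails is $O(\Lambda^{-3})$.*

**Proof.** For a vector $f$ indexed by $V_2$, put $L(f)=G_{V_1V_2}D_fG_{V_2V_1}$. Then $\|u(x)\|_2^2=x^TL(\xi)x$, and the diagonal entries of $L(\xi)$ are the $e_i$. On $\Omega^1$ there is no clipping, so

$$L(\xi)=L(\xi-\pi)+pL(\mathbf 1)-\tfrac\kappa2L(h). \tag{2.16}$$

We have $\|L(f)\|\le\Lambda^2\|f\|_\infty$. By Lemma 2.2 and (2.14), both $[L(\xi-\pi)]$ and $[L(\mathbf 1)]$ have mean $\lesssim\tau^9N$.

For distinct $i,j\in U$,

$$L(h)_{ij}=q^{-1}\sum_{i',j'\in U}H_{a(i')a(j')}\sigma_{i'}\sigma_{j'}\sum_tG_{it}G_{jt}F_{i't}F_{j't}.$$

Only $i'\ne j'$ contribute, since $H$ has zero diagonal. Write this as $Z^2_{ij}+Z^1_{ij}+Z^0_{ij}$, where the superscript is the size of $\{i',j'\}\cap\{i,j\}$. Since $G_{it}F_{it}=F_{it}^2$,

$$Z^2_{ij}=2\sigma_i\sigma_jW_{ij}.$$

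In (2.16) this produces exactly the interaction claimed in $\Omega^2$. It remains to bound $[Z^0]$ and $[Z^1]$.

For a fixed $I\subset V_1$, let $g^I_t(a)$ be the sum defining $g_t(a)$, restricted to $I$. Bernstein's inequality gives $\mathbb E\max_{t,a}|g^I_t(a)|\lesssim\sqrt q$.

*The term $Z^0$.* Here $i,j,i',j'$ are distinct. So $Z^0$ is $4^4$ times the average, over partitions of $V_1$ into $I_1,\dots,I_4$, of the terms with $(i,j,i',j')\in I_1\times I_2\times I_3\times I_4$. For a fixed partition, these terms give the entries of

$$G_{I_1V_2}D_{h'}G_{V_2I_2},\qquad h'_t=q^{-1}\sum_{a,b}H_{ab}\,g_t^{I_3}(a)g_t^{I_4}(b).$$

This matrix is independent of the labels on $I_1\cup I_2$, and its norm has mean $\lesssim1$. By (2.14), $\mathbb E[Z^0]\lesssim\tau^9N$.

*The term $Z^1$.* The four possible coincidences give the same matrix up to transposition, so take $i'=i$. Average as before, now over partitions into three sets, with $(i,j,j')\in I_1\times I_2\times I_3$. For a fixed partition, the row indexed by $i\in U_a\cap I_1$ is $\sigma_i$ times the corresponding row of

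$$R^a=q^{-1}F^{(2)}_{I_1V_2}D_fG_{V_2I_2},\qquad f_t=\sum_bH_{ab}\,g_t^{I_3}(b).$$

Here $F^{(2)}$ has entries $F_{it}^2$. Its row and column sums are at most $\Lambda^2$, so $\|F^{(2)}\|\le\Lambda^2$. Also $\|F^{(2)}\|_F\le\tau^{11}\Lambda\sqrt M$. Hence

$$\mathbb E\|R^a\|\lesssim q^{-1/2},\qquad\mathbb E\|R^a\|_F\lesssim\tau^{11}\sqrt{M/q}.$$

The matrix $R^a$ is independent of the labels on $I_1\cup I_2$. The first inequality of (2.14) gives $\mathbb E[R^a]\lesssim(\tau^9+\tau^{11})N$. Summing over $a$ gives $\mathbb E[Z^1]\lesssim\tau^9N$.

Markov's inequality completes the proof. QED

### 2.4 Control of Refitting

**Lemma 2.5** *The events $\Omega^3$ and $\Omega^4$ fail with probability $O(\Lambda^{-3})$.*

**Proof.** By Markov's inequality it suffices to prove the bounds for the means of the relevant maxima. Note that $\mathbb E\max_{x\in\mathcal X}\|x\|_2\lesssim\sqrt N$.

Consider $\Omega^3$. The diagonal of $G-I$ contributes at most $\tau^{11}\Lambda\|x\|_2$. For the off-diagonal part, averaging over partitions $V_2=I_1\cup I_2$ reduces the problem to bounding

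$$\max_{x\in\mathcal X}\|D_\xi G_{I_1I_2}D_\xi G_{I_2V_1}x\|_2 .$$

Write the inner $D_\xi$ as $D_\pi+D_{\xi-\pi}$. The part with $D_\pi$ is at most $2p\Lambda^2\|x\|_2$. In the other part, condition on $\xi$ over $I_1$, and use Lemma 2.2 to replace $D_{\xi-\pi}$ by $D_\zeta$. The outer $D_\xi$ only selects rows, each with probability at most $2p$, so it too can be replaced by $D_\zeta$.

The resulting matrix $R=D_\zeta G_{I_1I_2}D_\zeta G_{I_2V_1}$ is independent of $U$. It has $\|R\|\le\Lambda^2$ and

$$\mathbb E\|R\|_F^2=4p^2\sum_{t'\in I_1}\sum_{t\in I_2}\sum_{i\in V_1}G_{t't}^2G_{ti}^2\lesssim p^2M .$$

So (2.12) gives the bound $O^*(\tau^2\sqrt N)$.

Now consider $\Omega^4$. By Lemma 2.3, $R-R^\flat$ always has $O^*(\tau^{-6})$ nonzeros in each row and column. Hence

$$\|R^\flat\|_{(r_0)}\le\|R\|_{(r_0)}+O^*(\tau^{-6})\|R\|_{\max}. \tag{2.17}$$

Thus $\|G^\flat\|_{(r_0)}\lesssim\tau^{-6}$, while $\|G^\flat\|_{\max}\le\tau^3$ by (2.2). Now (2.13) gives the first bound in $\Omega^4$.

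For the second, let $R(f)$ have entries $\sum_{t\in V_2}G_{jt}f_tG_{ti}$, for $1\le j\le m$ and $i\in V_1$. If no element of $O$ is linked to the support of $x$, then on $O$ we have

$$Gu(x)=R(\pi)x+R(\xi-\pi)^\flat x .$$

The first term has norm at most $2p\Lambda^2\|x\|_2$ on $O$. For the second, Lemma 2.2 lets us replace $\xi-\pi$ by $\zeta$. By (2.17), $\|R(\zeta)^\flat\|_{(r_0)}\lesssim\tau^{-6}$. By (2.2), Hoeffding's inequality and $\log m\le\Lambda$, we have $\mathbb E\|R(\zeta)^\flat\|_{\max}\lesssim\tau^3$. Apply (2.13) again. QED

## 3 The Case $m\ge An$

We now state the main result and its converse.

**Theorem 3.1** *Fix $K\ge1$ and $A>1$. Let $\Phi_n$ be any normalized $n$ by $m$ matrices, with $An\le m\le n^{O(1)}$, that are $(K,r_n)$-conditioned with $r_n=n^{1-o(1)}$. Let $k_n=n^{1-o(1)}$ be any sequence. The following tasks are NP-hard on $(\Phi_n)$, even when restricted to $k\le k_n$:*

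- *$(Q_C)$, for every $C<1$;*
- *$(Q_C^0)$, for every $C<\sqrt2$;*
- *$(R_\delta)$, for every $\delta>0$.*

**Theorem 3.2** *For each $\eta>0$ there is $\theta>0$ with the following property. Let $\Phi$ be $(1+\theta,r)$-conditioned, let $1\le k\le\theta r$, and suppose $\mathcal N\neq\emptyset$. Choose $\lambda$ with $\theta^{1/4}\le\lambda\sqrt k/\epsilon\le2\theta^{1/4}$, and let $\hat\alpha$ minimize*

$$\tfrac12\|y-\Phi\alpha\|_2^2+\lambda\|\alpha\|_1 .$$

*Then $\hat\alpha$ is within $(1+\eta)\epsilon$ of every member of $\mathcal N$. Keeping its $k$ largest entries solves $(Q^0_{\sqrt2+\eta})$.*

The vector $\hat\alpha$ solves a convex quadratic program, so it can be computed in polynomial time. It is a minimal $\ell^1$-norm near-solution in the sense of [8], with the tolerance changed to $\|y-\Phi\hat\alpha\|_2$.

**Corollary 3.1** *In Theorem 3.1, suppose that $\Phi_n$ is $(1+o(1),r_n)$-conditioned and $k_n=o(r_n)$. Then $(Q_C)$ is solvable in polynomial time for $C>1$ and is NP-hard for $C<1$. The same holds for $(Q_C^0)$ with threshold $\sqrt2$.*

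Above the constant 1, a single convex program approximates all the sparse near-solutions at once. Below it, approximating even one of them is hard.

### 3.1 Proof Outline

The next lemma, proved in Section 3.2, connects Theorem 3.1 to Section 2.

**Lemma 3.1** *For $K\ge1$ and $\theta\in(0,1)$ there is $c_1=c_1(K,\theta)$ with the following property. Let $\Phi$ be normalized and $(K,r)$-conditioned. Let $V$ be a set of $M\ge r$ columns of rank at most $(1-\theta)M$. Let $\Lambda_1$ be an integer with*

$$\Lambda_1\ge c_1\max(M/r,\log m),\qquad\Lambda_1^{c_1}\le r .$$

*Then $\Phi$ is $\Lambda$-diffuse on $V$ for some $\Lambda\in[\Lambda_1,\Lambda_1^{c_1}]$, which can be found in polynomial time.*

**Proof of Theorem 3.1.** Take any $M=\lceil An\rceil$ columns, $\theta=1-1/A$, and $\Lambda_1=\lceil n^c\rceil$ with $c>0$ small. For large $n$, Lemma 3.1 applies and $M/\Lambda\le k_n$.

Consider a 3SAT formula with at most $L=\lfloor\Lambda_1^{1/3}\rfloor$ variables and $w\le L$ clauses. To a partial assignment attach the usual graph [15]. Its vertices are the occurrences of literals that the assignment does not make false. Two vertices are adjacent if they lie in the same clause or are complementary. Independent sets have size at most $w$, and size $w$ occurs exactly when the assignment extends to a satisfying one.

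*The task $(R_\delta)$.* Apply Theorem 2.1 to the graph of the empty assignment, and call the solver. Any valid answer obeys

$$\|y-\Phi\alpha\|_2^2+\|\alpha\|_0\le\epsilon^2+k+4n^{-\delta}M .$$

If $c$ is small enough, then $4n^{-\delta}<\tau^{21}$. By (a) and (b), with high probability the answer is valid exactly when the formula is satisfiable. Validity can be checked directly.

*The tasks $(Q_C)$ and $(Q^0_C)$.* Put $C_*=1$ for the first task and $C_*=\sqrt2$ for the second. Suppose the formula is satisfiable. We assign its variables one at a time, keeping a list of at most $L$ partial assignments, of which at least one extends to a satisfying assignment.

Extend each member of the list by both values of the next variable. Form $\Gamma$ from the graphs of these extensions by joining all pairs of vertices that belong to different extensions. Then $\Gamma$ has at most $6L^2\le\Lambda$ vertices. Each independent set of size $w$ lies in the graph of one extendable assignment.

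Apply Theorem 2.1 to $\Gamma$. The solver returns $\hat\alpha$ within $C\epsilon$ of some $\alpha\in\mathcal N$. Put $f=\beta-\hat\alpha$, which we know, and $\Delta=\beta-\alpha$. By (c), $\|f\|_2\le4\epsilon$ and

$$\langle f,\Delta\rangle\le2\epsilon\|f_{U_{\rm good}}\|_2+4\epsilon^2/\Lambda .$$

Property (d) applies to $\alpha$, and for the second task it also applies to $\hat\alpha$. In both cases

$$\|f\|_2^2+\|\Delta\|_2^2\ge(1-2/\Lambda)C_*^2\epsilon^2 .$$

Expanding $\|f-\Delta\|_2^2\le C^2\epsilon^2$ now gives

$$4\|f_{U_{\rm good}}\|_2\ge(C_*^2-C^2-12/\Lambda)\,\epsilon .$$

So $U_{\rm good}$ carries at least a fraction $c'$ of $\|f\|_2^2$, where $c'>0$ depends only on $C$ and $C_*$.

Draw $L$ indices independently, with probabilities proportional to $f_i^2$. Whenever an index lies in some $U_a$, keep the assignment whose graph contains $a$. The new list has at most $L$ members. It contains an extendable assignment except with probability at most $\Lambda^{-2}+(1-c')^L$.

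After at most $L$ rounds, the list contains a satisfying assignment with probability $1-o(1)$. We accept only if we find one, and reject if any step cannot be carried out. Thus unsatisfiable formulas are always rejected. QED

### 3.2 Underdetermined Systems are Diffuse

If $G$ were nearly sparse, a few steps of gradient descent on $\|\Phi x\|_2^2$, started at a coordinate vector, would keep $x$ nearly sparse. Good conditioning would then drive $x$ toward zero. This is impossible, because gradient descent preserves the component of $x$ in the null space. A related obstruction for random sparse matrices appears in [14].

**Proof of Lemma 3.1.** Choose $\ell\geq 1$ with $(1-K^{-2})^\ell\le\sqrt\theta/2$. Define

$$\nu_j=\Lambda_j^{22B+2},\qquad\Lambda_{j+1}=\nu_j^8 .$$

Then $\nu_1\cdots\nu_{j-1}\le\Lambda_j^{1/4}$. Take $c_1$ large enough that $\Lambda_{\ell+1}\le\Lambda_1^{c_1}\le r$.

Splitting a vector into pieces with at most $r$ nonzeros gives (D2) with constant $K\lceil M/r\rceil\le\Lambda_1$. The other requirements of Definition 2.1, apart from (D3), are immediate for each of $\Lambda_1,\dots,\Lambda_\ell$. Condition (D3) can be checked in polynomial time. Suppose it fails for all $\ell$ values.

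In this proof write $G$ for $G_{VV}$. Split $G=G_j+F_j$, where $F_j$ holds the entries of absolute value at most $\Lambda_j^{-11B}$. Then $\|F_j\|_F^2<M/\Lambda_j$.

The matrix $I-G_j/K$ has at most $\nu_j$ nonzeros in each row and column, each of absolute value at most 1. Its norm is therefore at most $\nu_j$. Put $X_0=I$ and

$$X_j=(I-G_j/K)X_{j-1}=(I-G/K)X_{j-1}+Z_j,\qquad Z_j=F_jX_{j-1}/K .$$

Each column of $X_j$ has at most $\nu_1\cdots\nu_j\le r/2$ nonzeros, and

$$\|Z_j\|_F\le\sqrt{M/\Lambda_j}\;\nu_1\cdots\nu_{j-1}\le\sqrt M\,\Lambda_1^{-1/4}.$$

Let $x$, $x'$ and $z$ be corresponding columns of $X_{j-1}$, $X_j$ and $Z_j$. The supports of $x$ and $x'$ together have at most $r$ elements. The principal submatrix of $I-G/K$ on this set has norm at most $1-K^{-2}$. Hence

$$\|x'\|_2^2=\langle x',(I-G/K)x+z\rangle\le\|x'\|_2\big((1-K^{-2})\|x\|_2+\|z\|_2\big).$$

It follows that $\|X_j\|_F\le(1-K^{-2})\|X_{j-1}\|_F+\|Z_j\|_F$, and so

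$$\|X_\ell\|_F\le\sqrt M\big(\sqrt\theta/2+\ell\Lambda_1^{-1/4}\big).$$

Let $\Pi$ be the orthogonal projection on the null space of $G$, which has dimension at least $\theta M$. Then $\Pi X_\ell=\Pi+\sum_j\Pi Z_j$, so

$$\|X_\ell\|_F\ge\sqrt M\big(\sqrt\theta-\ell\Lambda_1^{-1/4}\big).$$

These bounds contradict each other when $c_1$ is large. QED

### 3.3 The Constants Attained by ℓ¹ Minimization

The argument is the standard one from [2, 4], arranged to keep the leading constant.

**Proof of Theorem 3.2.** Put $\gamma=\theta^{1/4}$. Let $\alpha_0\in\mathcal N$ be supported in a set $S$ of size $k$, and put $h=\hat\alpha-\alpha_0$.

By optimality, $\Phi^T(y-\Phi\hat\alpha)$ is $\lambda$ times a subgradient of the $\ell^1$ norm at $\hat\alpha$. Taking its inner product with $h$ gives

$$\|\Phi h\|_2^2+\lambda\|h\|_1\le\epsilon\|\Phi h\|_2+2\lambda\|h_S\|_1\le\epsilon\|\Phi h\|_2+4\gamma\epsilon\|h\|_2 .$$

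Consequently

$$\|\Phi h\|_2\le\epsilon+4\gamma\|h\|_2,\qquad\lambda\|h\|_1\le\epsilon^2/4+4\gamma\epsilon\|h\|_2 .$$

Split $h$ into blocks $h^0,h^1,\dots$ of $r'=\lfloor r/2\rfloor$ entries, in decreasing order of magnitude. Since $\sqrt{k/r'}\le2\gamma^2$,

$$t:=\sum_{j\ge1}\|h^j\|_2\le\|h\|_1/\sqrt{r'}=O(\gamma)(\epsilon+\|h\|_2).$$

Conditioning gives $\|h\|_2\le\sqrt{1+\theta}\,\|\Phi h\|_2+(2+\theta)t$. Hence $\|h\|_2\le(1+O(\gamma))\epsilon$, which is the first claim.

For the second claim, replace $\alpha_0$ by the least squares fit on $S$, which also lies in $\mathcal N$. Its residual is orthogonal to the columns in $S$, so $\|(Gh)_S\|_2\le\lambda\sqrt k\le2\gamma\epsilon$. Conditioning, applied block by block, gives $\|((G-I)h)_S\|_2\le\theta(\|h\|_2+t)$. Thus $\|h_S\|_2=O(\gamma)\epsilon$.

Let $S'$ index the $k$ largest entries of $\hat\alpha$. Then

$$\|\hat\alpha_{S\setminus S'}\|_2\le\|\hat\alpha_{S'\setminus S}\|_2\le\|h\|_2,$$

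and therefore

$$\|\hat\alpha_{S'}-\alpha_0\|_2\le\|\hat\alpha_{S'}-\hat\alpha_S\|_2+\|h_S\|_2\le(\sqrt2+O(\gamma))\epsilon .$$

QED

## 4 The Case of Most Matrices

We return to the setting of [8]. Let $m=\lfloor An\rfloor$, where now $A\ge1$. Draw the columns of $\Phi$ independently and uniformly from the unit sphere, and round the entries to $n^3$ binary places.

**Theorem 4.1** *Fix $A\ge1$, $\rho\in(0,1)$ and $\eta>0$. There are sets $\mathcal G_n$ of matrices, of probability tending to 1, such that every sequence $\Phi_n\in\mathcal G_n$ has the following properties.*

*(a) The three tasks of Theorem 3.1 are NP-hard on $(\Phi_n)$ for $k\le\rho n$.*

*(b) If $\rho$ is sufficiently small in terms of $A$ and $\eta$, then $\ell^1$ minimization solves $(Q_{1+\eta})$, and its truncation solves $(Q^0_{\sqrt2+\eta})$, for $k\le\rho n$.*

*(c) Suppose $A>1$ and $\rho>1/2$. Given $(y,\epsilon)$ having a near-solution with at most $\rho n$ nonzeros, it is NP-hard on $(\Phi_n)$ to find $\hat\alpha$ such that, for some sparsest near-solution $\alpha_{0,\epsilon}$,*

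$$\|\hat\alpha-\alpha_{0,\epsilon}\|_2\le2^n\epsilon+\tfrac12\|\alpha_{0,\epsilon}\|_2 .$$

### 4.1 Proof Outline

When $A>1$, split $\{1,\dots,n+1\}$ into $S_1$ and $S_2$, with $|S_1|-|S_2|\in\{0,1\}$. The signed maximal minors of the first $n+1$ columns form a null vector. Write it as $h^1-h^2$, with $h^j$ supported in $S_j$, and put

$$v=\Phi h^1=\Phi h^2 .$$

The set $\mathcal G_n$ is defined by three events, verified in Section 4.2.

**$\Omega^5$.** $\Phi$ is $(K,\rho n)$-conditioned, with $K=K(A,\rho)$. It is also $(1+\theta,\rho'n)$-conditioned, with $\theta$ as in Theorem 3.2 and $\rho'=\rho'(A,\theta)>0$.

**$\Omega^6$.** Among the first $n$ columns, $|G_{ij}|\le n^{-1/3}$ for $i\ne j$, and $\sum_{i\ne j}G_{ij}^2\ge n/2$.

**$\Omega^7$.** If $A>1$, and $S$ is a set of at most $\rho n$ columns containing neither $S_1$ nor $S_2$, then $v$ is not in the span of $S$.

By $\Omega^5$ and $\Omega^6$, $\Phi$ is $\lceil n^c\rceil$-diffuse on its first $n$ columns for every sufficiently small fixed $c>0$. The proof of Theorem 3.1 then gives (a). Theorem 3.2 gives (b).

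For (c), note that $\Omega^7$ with $S=\emptyset$ gives $v\ne0$. So the first $n+1$ columns have rank $n$.

Let $\Pi_j$ project on the orthogonal complement of the span of $S_j$. Let $\Psi_j$ have columns $\Pi_j\phi_i$, $i\notin S_j$. The norm $\|\Psi_j\alpha\|_2$ is the minimum of $\|\Phi\alpha'\|_2$ over extensions $\alpha'$ of $\alpha$ to $S_j$. Hence $\Psi_j$ is $(K,\rho n-|S_j|)$-conditioned.

The matrix $\Psi_1$ has $m-|S_1|$ columns and rank at most $n-|S_1|$. Normalizing its columns by rational factors changes no sparsity levels and keeps the conditioning bounded. So we may apply Lemma 3.1 and Theorem 2.1 to it.

From a formula we thus obtain $y_1$ in the range of $\Pi_1$, a tolerance $\epsilon$, and $k_1=o(n)$. With high probability, the sparsest near-solution of $y_1\approx\Psi_1\alpha$ has at most $k_1$ nonzeros if the formula is satisfiable, and at least $k_1+2$ otherwise.

Put $k=|S_1|+k_1+1$. Let $y_2$ be a combination of $k-|S_2|$ columns of $\Psi_2$, with coefficients exceeding $\sqrt K\epsilon$. By conditioning, the sparsest near-solution of $y_2\approx\Psi_2\alpha$ has exactly $k-|S_2|$ nonzeros.

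The ranges of $\Pi_1$ and $\Pi_2$ meet only in zero. So we can solve $\Pi_1y_0=y_1$ and $\Pi_2y_0=y_2$ simultaneously. Set

$$y=y_0+\Theta v,\qquad\Theta=2^{n^{c_2}},$$

with $c_2$ a large integer constant. The nonzero distances from $v$ to the spans in $\Omega^7$ are at least $2^{-n^{O(1)}}$, by Cramer's rule. Thus every near-solution of $y\approx\Phi\alpha$ with at most $\rho n$ nonzeros uses all of $S_1$ or all of $S_2$.

A near-solution using all of $S_j$ restricts to a near-solution of the $j$-th projected system. Conversely, every near-solution of that system extends to one for $y$ by filling in the coordinates in $S_j$. Therefore $\|\alpha_{0,\epsilon}\|_0\le k\le\rho n$. Moreover, $\alpha_{0,\epsilon}$ uses $S_1$ if the formula is satisfiable, and $S_2$ if it is not.

If $\alpha_{0,\epsilon}$ uses $S_j$, then $\alpha_{0,\epsilon}-\Theta h^j$ has at most $\rho n$ nonzeros. So

$$\|\alpha_{0,\epsilon}-\Theta h^j\|_2\le\sqrt K(\|y_0\|_2+\epsilon).$$

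For large $c_2$, a vector $\hat\alpha$ as in (c) therefore obeys $\|\hat\alpha/\Theta-h^j\|_2\le0.6\|h^j\|_2$. The vectors $h^1$ and $h^2$ are nonzero and orthogonal, so these two balls are disjoint. Hence $\hat\alpha$ decides the formula. QED

**Remark.** For $\rho<1/2$ and most $\Phi$, all near-solutions with at most $\rho n$ nonzeros lie within $O(\epsilon)$ of each other. So the mechanism in (c) begins exactly at $n/2$. We do not know whether a finite constant $C$ is tractable for most $\Phi$ throughout the range $\rho<1/2$.

### 4.2 Conditioning and General Position

Realize the unrounded matrix by normalizing the columns of a standard Gaussian matrix $X$. With probability tending to 1, all column norms of $X$ are $(1+o(1))\sqrt n$, and $\|X\|\le(2+\sqrt A)\sqrt n$.

For a fixed unit vector $\alpha$, we have $\Pr\{\|X\alpha\|_2\le t\sqrt n\}\le(\sqrt e\,t)^n$. The unit vectors with at most $\rho n$ nonzeros have a net of mesh $t/(4+2\sqrt A)$ and size at most $2^m(c_A/t)^{\rho n}$. Since $\rho<1$, a union bound with a small constant $t$ gives the first part of $\Omega^5$. The second part is the usual restricted isometry property of Gaussian matrices [1].

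The entry bound in $\Omega^6$ follows from concentration on the sphere. The variables $G_{ij}^2$, $i<j$, are pairwise independent, with mean $1/n$ and variance at most $3/n^2$. Chebyshev's inequality gives the bound on their sum. The estimates for $\Omega^5$ and $\Omega^6$ hold with slack, so they survive rounding.

For $\Omega^7$, fix $S$, and choose $i_1\in S_1\setminus S$ and $i_2\in S_2\setminus S$. We first exhibit one matrix for which the columns in $S$ together with $v$ are independent. Choose all columns except $i_1,i_2$, together with a vector $v'$, in general position. Define the two remaining columns so that the columns in each $S_j$ sum to $v'$. Then the first $n+1$ columns have rank $n$, and $v$ is a nonzero multiple of $v'$, as required.

Hence some maximal minor $f_S$ of $[\Phi_S,\,v]$ is a nonzero polynomial in the entries of $\Phi$. It has integer coefficients and degree at most $2n$, and it is homogeneous in each column. Its top-degree Hermite coefficients show that $\mathbb Ef_S(X)^2\ge1$.

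The Carbery–Wright inequality [5] states that a polynomial $f$ of degree $d$ in standard Gaussian variables obeys

$$\Pr\{|f|\le t(\mathbb Ef^2)^{1/2}\}=O(d\,t^{1/d}).$$

There are at most $2^m$ sets $S$. So with probability tending to 1, $|f_S(X)|\ge2^{-n^{5/2}}$ for all of them. Normalizing the columns changes these values by factors $2^{\pm O(n\log n)}$. Rounding then changes them by at most $2^{-n^3+O(n\log n)}$. They remain nonzero, which gives $\Omega^7$. QED

## References

[1] R. Baraniuk, M. Davenport, R. DeVore and M. Wakin (2008) A simple proof of the restricted isometry property for random matrices. *Constr. Approx.* **28**, 253–263.

[2] P.J. Bickel, Y. Ritov and A.B. Tsybakov (2009) Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* **37**, 1705–1732.

[3] J. Bourgain and L. Tzafriri (1987) Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel J. Math.* **57**, 137–224.

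[4] E.J. Candès, J. Romberg and T. Tao (2006) Stable signal recovery from incomplete and inaccurate measurements. *Comm. Pure Appl. Math.* **59**, 1207–1223.

[5] A. Carbery and J. Wright (2001) Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbf R^n$. *Math. Res. Lett.* **8**, 233–248.

[6] A. Çivril (2017) Sparse approximation is provably hard under coherent dictionaries. arXiv:1702.02885.

[7] G. Davis, S. Mallat and M. Avellaneda (1997) Adaptive greedy approximations. *Constr. Approx.* **13**, 57–98.

[8] D.L. Donoho (2006) For most large underdetermined systems of equations, the minimal $\ell^1$-norm near-solution approximates the sparsest near-solution. *Comm. Pure Appl. Math.* **59**, 907–934. Manuscript dated August 2004.

[9] D.L. Donoho, M. Elad and V.N. Temlyakov (2006) Stable recovery of sparse overcomplete representations in the presence of noise. *IEEE Trans. Inform. Theory* **52**, 6–18.

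[10] U. Feige, M. Langberg and K. Nissim (2000) On the hardness of approximating NP witnesses. *Proc. APPROX*.

[11] D. Foster, H. Karloff and J. Thaler (2015) Variable selection is hard. *Proc. COLT*. arXiv:1412.4832.

[12] D. Gamarnik and I. Zadik (2022) Sparse high-dimensional linear regression. Estimating squared error and a phase transition. *Ann. Statist.* **50**, 880–903.

[13] A. Gupte, N. Vafa and V. Vaikuntanathan (2024) Sparse linear regression and lattice problems. arXiv:2402.14645.

[14] V. Guruswami, P. Manohar and J. Mosheiff (2022) $\ell_p$-spread and restricted isometry properties of random sparse biregular matrices. *Proc. CCC*.

[15] R.M. Karp (1972) Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 85–103. Plenum.

[16] M. Ledoux and M. Talagrand (1991) *Probability in Banach Spaces.* Springer.

[17] H. Lin, V. Mirrokni and D.P. Woodruff (2026) The condition-number barrier in sparse least squares. arXiv:2608.02588.

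[18] B.K. Natarajan (1995) Sparse approximate solutions to linear systems. *SIAM J. Comput.* **24**, 227–234.

[19] R. Oliveira and B.M. Terhal (2008) The complexity of quantum spin systems on a two-dimensional square lattice. *Quantum Inf. Comput.* **8**, 900–924.

[20] M. Rudelson and R. Vershynin (2007) Sampling from large matrices: an approach through geometric functional analysis. *J. ACM* **54**. arXiv:math/0503442.

[21] M. Rudelson and R. Vershynin (2008) On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.* **61**, 1025–1045.

[22] A.L. Selman (1979) P-selective sets, tally languages, and the behavior of polynomial time reducibilities on NP. *Math. Systems Theory* **13**, 55–65.

[23] Y. Zhang, M.J. Wainwright and M.I. Jordan (2014) Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *Proc. COLT*. arXiv:1402.1918.
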